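\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathptmx,geometry,parskip}
\usepackage{algorithm,algpseudocode,hyperref}

\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\smin}{\sigma_{\min}}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title[Motzkin's Method on Inconsistent Systems]{On the Convergence of Motzkin's Method on Inconsistent Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Motzkin's method approaches a linear system by repeatedly projecting onto the equation with the largest residual. For inconsistent systems, Haddock and Needell proved that it converges at a rate governed by the dynamic range of the residual, up to an additive error term, until the residual falls to four times the noise level. We give a short proof of their theorem. The estimate for the error of the final iterate applies to every earlier iterate as well, once the noise level is replaced by a quarter of the current residual. Together with the Pythagorean theorem, this makes each step before stopping a contraction. The additive term never arises, and the constant $1/4$ in the rate improves to $8/25$, which is optimal.
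\end{abstract}

\maketitle

\section{Introduction}

We study a possibly inconsistent system $A\ve{x}=\ve{b}$, where $A\in\R^{m\times n}$ has full column rank and its rows $\ve{a}_1^T,\dots,\ve{a}_m^T$ have unit length. Vectors are set in bold, $\|\cdot\|$ is the Euclidean norm, and $\smin(A)>0$ is the smallest singular value of $A$. We fix an arbitrary \emph{desired solution} $\ve{x}\in\R^n$, for instance the least squares solution, and call $\ve{e}=A\ve{x}-\ve{b}$ the error term.

A step of the Kaczmarz method \cite{Kac37} chooses an index $i$ and moves to the nearest point satisfying the $i$th equation:
\begin{equation}\label{step}
\ve{x}_{k+1}=\ve{x}_k+(b_i-\ve{a}_i^T\ve{x}_k)\,\ve{a}_i .
\end{equation}
For randomly chosen $i$, Strohmer and Vershynin \cite{SV09} obtained linear convergence in expectation on consistent systems. Needell \cite{Nee10} showed that the same rate persists under noise, with an additive term $m\smin^{-2}(A)\|\ve{e}\|_\infty^2$ in the squared error.

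The method of Agmon \cite{Agm54} and of Motzkin and Schoenberg \cite{MS54} chooses $i$ greedily; see Algorithm \ref{alg}. Its speed can be expressed through the dynamic range parameter of Haddock and Needell \cite{HN19},
\[
\gamma_k=\frac{\|A(\ve{x}_k-\ve{x})\|^2}{\|A(\ve{x}_k-\ve{x})\|_\infty^2}\in[1,m],
\]
where we set $\gamma_k=m$ if $\ve{x}_k=\ve{x}$. When $\ve{e}=\ve{0}$, each step multiplies the squared error by at most $1-\smin^2(A)/\gamma_k$; see Haddock and Ma \cite{HM21}, and Nutini et al.\ \cite{Nut16} for a related bound.

\begin{algorithm}
\caption{Motzkin's method (rows of unit length)}\label{alg}
\begin{algorithmic}[1]
\State choose any $\ve{x}_0\in\R^n$
\For{$k=0,1,2,\dots$}
\State choose any $i$ with $|\ve{a}_i^T\ve{x}_k-b_i|=\|A\ve{x}_k-\ve{b}\|_\infty$, and define $\ve{x}_{k+1}$ by \eqref{step}
\EndFor
\end{algorithmic}
\end{algorithm}

The inconsistent case is the subject of the main result of Haddock and Needell \cite[Corollary 1]{HN19}. It states that every iteration $k$ satisfies either (i), or both (ii) and (iii):
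\begin{align*}
&\text{(i)} && \|\ve{x}_{k+1}-\ve{x}\|^2\le\|\ve{x}_k-\ve{x}\|^2-\tfrac12\|A\ve{x}_k-\ve{b}\|_\infty^2,\\
&\text{(ii)} && \|\ve{x}_k-\ve{x}\|^2\le 25m\smin^{-2}(A)\|\ve{e}\|_\infty^2,\\
&\text{(iii)} && \|\ve{x}_{k+1}-\ve{x}\|^2\le\bigl(25m\smin^{-2}(A)+8\bigr)\|\ve{e}\|_\infty^2.
\end{align*}
Moreover, if $K$ is the first index with $\|A\ve{x}_K-\ve{b}\|_\infty\le4\|\ve{e}\|_\infty$, then $\ve{x}_K$ satisfies (ii) and
\begin{equation}\label{old}
\|\ve{x}_K-\ve{x}\|^2\le\prod_{k=0}^{K-1}\left(1-\frac{\smin^2(A)}{4\gamma_k}\right)\|\ve{x}_0-\ve{x}\|^2+2m\smin^{-2}(A)\|\ve{e}\|_\infty^2 .
\end{equation}
The bound remains true with each $\gamma_k$ replaced by $m$.

The proof in \cite{HN19}, which is the only one we know of, first establishes (i)--(iii) and then derives \eqref{old} by a separate argument. That argument splits the residual using Jensen's inequality, which introduces a term $\frac12\|\ve{e}\|_\infty^2$ at every step. It then makes a second singular value estimate, unrolls an inhomogeneous recursion with variable coefficients, and dominates the resulting sum of products by a geometric series.

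\subsection{Contribution}
We prove the whole theorem without that separate argument. The estimate behind (ii) holds for any upper bound $\beta$ on the noise. Before the method stops, $\beta=\frac14\|A\ve{x}_k-\ve{b}\|_\infty$ is such a bound, and with this choice the estimate says that the decrease in (i) is a definite fraction of the squared error. The rate is then just a product of one-step factors. The conclusion is also stronger than \eqref{old}: there is no additive term, and $1/4$ becomes $8/25$.

The ingredients are not new. The Pythagorean decomposition of a noisy step comes from \cite[proof of Theorem 2.1]{Nee10}. The threshold, the division into two cases and the estimate behind (ii) come from \cite{HN19}, where that estimate is also noted for a fixed bound $\beta\ge\|\ve{e}\|_\infty$. Absorbing noise into the residual before a stopping rule is met is standard in iterative regularization \cite{HNS95,HLS07}. What we add is to let $\beta$ follow the residual, so that a single estimate gives both the final error and the rate. Our proof uses no result from these papers.

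\section{Contraction of Motzkin's Method}

We begin with a lemma about a single step, in which the noise bound is left as a parameter.

\begin{lemma}\label{lem}
Let $\ve{x}_k$ and $\ve{x}_{k+1}$ be consecutive iterates of Algorithm \ref{alg}, and let $\beta$ be any number with $\|\ve{e}\|_\infty\le\beta$ and $\|A\ve{x}_k-\ve{b}\|_\infty\le4\beta$. Then
\begin{align}
\smin^2(A)\,\|\ve{x}_k-\ve{x}\|^2&\le25\gamma_k\beta^2,\label{size}\\
\|\ve{x}_k-\ve{x}\|^2-\|\ve{x}_{k+1}-\ve{x}\|^2&\ge
\begin{cases}
-\beta^2&\text{always},\\
8\beta^2&\text{if }\|A\ve{x}_k-\ve{b}\|_\infty=4\beta.
\end{cases}\label{drop}
\end{align}
\end{lemma}

\begin{proof}
The entries of $A(\ve{x}_k-\ve{x})=(A\ve{x}_k-\ve{b})-\ve{e}$ are at most $5\beta$ in magnitude. Hence $\|A(\ve{x}_k-\ve{x})\|^2\le\gamma_k(5\beta)^2$, which gives \eqref{size}.

The step changes only the component of $\ve{x}_k-\ve{x}$ along the selected unit vector $\ve{a}_i$, and the new component is $b_i-\ve{a}_i^T\ve{x}=-e_i$. By the Pythagorean theorem, the left side of \eqref{drop} equals
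\[
\bigl(\ve{a}_i^T(\ve{x}_k-\ve{x})\bigr)^2-e_i^2 .
\]
This is always at least $-\beta^2$. If the selected entry of the residual has magnitude $4\beta$, it is at least $(4\beta-\beta)^2-\beta^2=8\beta^2$.
\end{proof}

The theorem follows by choosing $\beta$.

\begin{corollary}\label{main}
Let $\ve{x}$ be any desired solution, $\ve{e}=A\ve{x}-\ve{b}$, and $k$ any iteration of Algorithm \ref{alg}. If $\|A\ve{x}_k-\ve{b}\|_\infty\le4\|\ve{e}\|_\infty$, then \textup{(ii)} and \textup{(iii)} hold, the latter with $1$ in place of $8$. Otherwise \textup{(i)} holds, and
\begin{equation}\label{contract}
\|\ve{x}_{k+1}-\ve{x}\|^2\le\left(1-\frac{8\smin^2(A)}{25\gamma_k}\right)\|\ve{x}_k-\ve{x}\|^2 .
\end{equation}
In particular, if $\|A\ve{x}_k-\ve{b}\|_\infty>4\|\ve{e}\|_\infty$ for all $k<K$, then
\begin{equation}\label{new}
\|\ve{x}_K-\ve{x}\|^2\le\prod_{k=0}^{K-1}\left(1-\frac{8\smin^2(A)}{25\gamma_k}\right)\|\ve{x}_0-\ve{x}\|^2\le\left(1-\frac{8\smin^2(A)}{25m}\right)^K\|\ve{x}_0-\ve{x}\|^2 .
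\end{equation}
\end{corollary}

\begin{proof}
In the first case, take $\beta=\|\ve{e}\|_\infty$. Since $\gamma_k\le m$, \eqref{size} gives (ii), and then \eqref{drop} gives (iii) with $1$ in place of $8$. In the second case, take $\beta=\frac14\|A\ve{x}_k-\ve{b}\|_\infty$. By \eqref{drop} and \eqref{size},
\[
\|\ve{x}_k-\ve{x}\|^2-\|\ve{x}_{k+1}-\ve{x}\|^2\ \ge\ 8\beta^2\ \ge\ \frac{8\smin^2(A)}{25\gamma_k}\|\ve{x}_k-\ve{x}\|^2 .
\]
The first inequality is (i), and the two together are \eqref{contract}. In this case $\ve{x}_k\ne\ve{x}$, so the factor in \eqref{contract} is nonnegative. Multiplying over $k<K$ and using $\gamma_k\le m$ gives \eqref{new}.
\end{proof}

Since $8/25>1/4$, the two bounds in \eqref{new} imply \eqref{old} and its version with $m$ in place of $\gamma_k$. The stopped iterate falls under the first case, so it satisfies (ii). This proves every assertion of \cite[Corollary 1]{HN19}. The rest of this section records consequences.

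If only an upper bound on $\|\ve{e}\|_\infty$ is known, it may replace $\|\ve{e}\|_\infty$ throughout Corollary \ref{main}, including in the stopping rule and in (ii) and (iii). The proof is unchanged.

Removing the additive term also bounds the stopping time. Suppose that $\ve{e}\ne\ve{0}$ and that the stopping rule fails for all $k<K$, where $K\ge1$. The rows have unit length, so $\|\ve{x}_{K-1}-\ve{x}\|\ge\|A(\ve{x}_{K-1}-\ve{x})\|_\infty>3\|\ve{e}\|_\infty$. Comparing this with \eqref{new} at index $K-1$, and using $1-t\le\exp(-t)$, we find
\[
K<1+\frac{25m}{4\smin^2(A)}\,\log\frac{\|\ve{x}_0-\ve{x}\|}{3\|\ve{e}\|_\infty}.
\]

The constant $8/25$ in \eqref{contract} and in the first inequality of \eqref{new} cannot be increased. For $0<\delta<2$, consider the inconsistent system and the points
\[
A=\begin{bmatrix}I_2\\ I_2\end{bmatrix},\qquad \ve{b}=(-1,1,1,1)^T,\qquad \ve{x}=\ve{0},\qquad \ve{x}_0=(3+\delta,5)^T .
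\]
Here $\|\ve{e}\|_\infty=1$ and the initial residual is $(4+\delta,4,2+\delta,4)^T$. The method moves to $\ve{x}_1=(-1,5)^T$ and stops. The squared error decreases by $(3+\delta)^2-1$, which tends to $8$ as $\delta\to0$, while $\smin^2(A)\|\ve{x}_0-\ve{x}\|^2/\gamma_0=25$.

\subsection{The Gaussian case}
In a heuristic discussion, Haddock and Needell apply their theorem to normalized Gaussian matrices with $m$ and $n$ large and proportional. They arrive at a one-step bound in expectation, up to constants, with factor $1-\log(m')\smin^2(A)/(4nm)$ and additive term $\frac12\|\ve{e}\|_\infty^2$ \cite[Corollary 2]{HN19}. There $m'\le m$ counts the rows treated as independent of the current iterate. In that regime $\log m\le n$, and the bound then holds for every matrix under our assumptions, with no probabilistic argument.

\begin{corollary}
Suppose that $\log m\le n$ and $1\le m'\le m$. If $\|A\ve{x}_k-\ve{b}\|_\infty>4\|\ve{e}\|_\infty$, then
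\[
\|\ve{x}_{k+1}-\ve{x}\|^2\le\left(1-\frac{\log(m')\,\smin^2(A)}{4nm}\right)\|\ve{x}_k-\ve{x}\|^2 .
\]
\end{corollary}

\begin{proof}
Apply \eqref{contract}, noting that $\log(m')/(4nm)\le1/(4m)\le8/(25\gamma_k)$.
\end{proof}

We do not address the conjecture in \cite{HN19} that the factor $n$ can be removed for Gaussian matrices.

\section{Conclusion}
The theorem of Haddock and Needell follows from one triangle inequality and one application of the Pythagorean theorem, both measured against a noise bound that follows the residual. In units of this bound, the entries of $A(\ve{x}_k-\ve{x})$ have magnitude at most $5$, and a step taken before stopping reduces the selected entry from at least $3$ to at most $1$. This accounts for the constant $(3^2-1^2)/5^2=8/25$, and it shows that until the stopping rule is met, noise costs only a constant factor in the rate. It would be interesting to know whether a similar argument applies to the sampled methods of \cite{DHN17,HM21}, where the selected entry of the residual need not be the largest.

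\end{document}
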